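# CoverCert: Tight Bounds on Data-Aware Grouping for Black-Box Certified Federated Voting in a Coverage Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLCert certifies federated learning against malicious clients by training one model per group of clients and taking a vote. Its groups ignore what data the clients hold. Groups chosen from the data can be much better, but malicious clients can then influence the choice. We determine the worst-case gain in a coverage model: each client holds at most $r$ of $L$ items, each item has at least $s$ holders, and a group predicts correctly exactly when it covers all items. In this model, for large $L$ and $s\ge\ln^2L$, FLCert's worst-case certified level is $\Theta(s/\ln L)$. We give a data-aware scheme, *CoverCert*, that certifies about $s\ln2/\ln r$ malicious clients for large $r$, whatever $L$ is.

Our main result is a matching impossibility theorem. For every $\varepsilon>0$ there is $c>0$ such that, for large $r$ and $s\ge\ln^3r$, no weighted vote improves this level by a factor $1+\varepsilon$ in the worst case, provided its certificate is valid for every base algorithm and uses at most $\exp(r^c)$ trained models. Groups may overlap arbitrarily and computation is unbounded. The bound holds even on populations that contain $cs$ disjoint covering groups, for which a grouping fixed by a trusted party would certify $\Omega_\varepsilon(\ln r)$ times more clients.

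## I. Introduction

Federated learning (FL) trains a model on data that stays with the clients. Malicious clients can poison this process. FLCert [1] answers with a proof of robustness. It runs a *base algorithm* on many groups of clients, lets the resulting models vote, and converts the vote gap into a *certified security level*: a number of malicious clients that provably cannot change the prediction. FLCert-P samples groups uniformly, and FLCert-D forms disjoint groups by hashing user IDs.

Neither variant looks at the data. This is costly when clients are heterogeneous, because a random group must be large before it contains every kind of data, and large groups are easy to infiltrate. CARVY-FL [2] therefore assembles diverse groups from information supplied by the clients. However, FLCert-D uses IDs precisely because an attacker cannot change them. Once the grouping depends on the clients' messages, one false message can rearrange groups that contain no malicious client. The tightness theorem of [1] concerns uniform sampling and says nothing about such rules. How much can data-aware grouping improve a certificate that accounts for this attack?

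**Our work:** We study the question in a coverage model. There are $L$ *items*, such as classes, features, or wrong hypotheses to be ruled out. Each client holds at most $r$ items, and each item has at least $s$ holders. A group is *complete* if it covers every item. Certificates must be valid for every base algorithm, as in [1]. We compare their sizes on the base algorithm that is correct exactly on complete groups.

**Algorithm:** CoverCert scans the clients in random order and keeps each one that reports a new item. It certifies $\lfloor s/(4+4\ln 2r)\rfloor$ clients for every $r$, and about $s\ln2/\ln r$ for large $r$. Thus $\ln L$ in FLCert's guarantee becomes $\ln r$.

**Theory:** Some populations have only large complete groups, and on these no vote does better. The real question concerns populations that do have a good grouping. If a trusted party fixed $\nu$ disjoint complete groups, their vote would certify about $\nu/2$ clients. A server with unbounded computation can find such groups from the reports. We prove that it nevertheless cannot certify more than $O(\nu/\ln r)$ clients in the worst case, for large $r$ and $\nu\ge\ln^2r$, unless it trains more than $\exp(r^{1/3})$ models.

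Our contributions in this model are:

- A data-aware certificate that remains valid under false reports (Theorem 1). It beats every data-oblivious vote by an unbounded factor (Theorem 5).
- The impossibility result above, for weighted votes over arbitrary overlapping groups (Theorem 2), with a weaker bound for other aggregation rules (Theorem 4).
- The optimal leading constant $\ln2$, for large $r$, $s\ge\ln^3r$ and at most $\exp(r^c)$ trained models (Theorem 3). In this regime with $r=L$, FLCert-P is already asymptotically optimal, and so is FLCert-D among rules with disjoint groups.

Proofs are deferred to the appendices.

## II. Related Work

### A. Provably Secure Ensembles

FLCert [1] extends the ensemble method of [3]. Its centralized counterparts include bagging [4], partition aggregation [5], and finite aggregation [6]. In these methods, where a client or sample is placed does not depend on the data of the others. Chen et al. [7] bound the tolerable attack for given groups by a maximum coverage problem. The lethal dose conjecture [8] relates tolerable poisoning to sample complexity for i.i.d. data. Our bounds instead range over all rules that choose groups after inspecting the population.

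The closest FL work is CARVY-FL [2], which treats clients that each have one distribution type, our case $r=1$. Its certificate charges one group to each malicious client. Its authors note, as a drawback, that an attacker can influence the inferred types. Theorem 1 accounts for that influence when each client controls only its own report.

### B. Covering and Stability

Random-order covers and the logarithmic analysis of sampling followed by repair are standard [9], and CoverCert builds on them. Logarithmic gaps between the minimum number of holders and the number of disjoint covers are also known [10], [11]. In those gap examples good groupings do not exist. In ours they do.

Fleming and Yoshida [12] and Fleming, Hopkins, and Yoshida [13] use PCP techniques to prove sensitivity lower bounds, the latter for approximate set cover. They measure how far a nearly minimum cover moves in Hamming distance. Our groups have no size constraint. What matters here is whether a group avoids the attackers and is among the models already trained.

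Our construction borrows three ideas. The first is the use of universal set systems in set cover hardness [14]. The second is the star example for oblivious routing in directed graphs [15]. The third is the tracing argument of fingerprinting codes [16], which also underlies privacy lower bounds [17]. We prove everything that we use from these sources.

## III. Proposed CoverCert

### A. Overview

A *population* consists of $n$ clients with item sets $S_i\subseteq[L]$, where $|S_i|\le r$. A group $G$ is complete if $\bigcup_{i\in G}S_i=[L]$. Before training, each client reports a set of at most $r$ items. An honest client reports $S_i$.

A *grouping rule* maps the reports and a public random seed to a probability distribution $\mu$ on groups. We call $\mu(G)$ the *weight* of $G$. For FLCert-P, $\mu$ is uniform on the groups of size $k$. For FLCert-D, it is uniform on the hash classes.

### B. Grouping the Clients

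CoverCert gives each client an independent uniform priority $U_i\in[0,1]$. For each item it selects the reported holder with the smallest priority. Its distribution $\mu$ is the law of the set of selected clients. Under honest reports this set is always complete.

### C. Ensemble Global Model

Fix a test input. A base algorithm $f$ gives each group a vote $f(G)$, which is a deterministic function of the members' IDs, data, and training messages. The label probability of $j$ is $p_j=\mu\{G:f(G)=j\}$. The ensemble predicts the label with the largest probability. As in FLCert-P, certificates concern this ensemble, and sampling is used to estimate it.

## IV. Security Analysis

### A. Certified Security Level

An *attack of size $m$* takes over at most $m$ clients. They know the seed, send arbitrary reports of at most $r$ items, and behave arbitrarily in training. The grouping rule is applied to the altered reports.

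A *certifier* sees the seed and the reports of the unattacked population. Using private coins, it adaptively trains at most $N$ groups of its choice, which need not have positive weight. It sees their votes and then outputs a pair $(y,m)$ or abstains. The output is *false* if some attack of size $m$ makes the ensemble predict a label other than $y$.

A *scheme* is a grouping rule together with a certifier. It is *$\alpha$-sound* if, for every population and every base algorithm, its output is false with probability at most $\alpha$ over the seed and coins. We take $\alpha\le1/2$.

To compare schemes we use the *coverage learner* $f^\circ$. It votes for the correct label $y$ on complete groups and for a wrong label $z$ on the others. A malicious member can also force the vote $z$ by sending a special message, which we call *sabotage*. A scheme *certifies level $m$* if, when run with $f^\circ$, it outputs $(y,m')$ with $m'\ge m$.

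### B. Deriving the Certified Security Level

For an integer $0\le m<s$, put
$$\theta=\frac{m}{s-m+1},\qquad \Delta(m)=1-(2r)^{-\theta}+\theta .$$

**Theorem 1.** *Suppose every item has at least $s$ holders. For any base algorithm, if CoverCert's label probabilities satisfy $p_y-\max_{j\ne y}p_j>2\Delta(m)$, then it predicts $y$ after every attack of size $m$.*

The certifier reads $s$ from the reports and takes the vote of one sampled group as its candidate $y$. From $N-1$ further samples it computes a Clopper–Pearson lower bound $\underline p$ on $p_y$ at confidence $1-\alpha$, as in [1]. It outputs the largest $m<s$ with $\underline p>1/2+\Delta(m)$, and abstains if there is none. By Theorem 1 this scheme is $\alpha$-sound.

**Corollary 1.** *On every population with at least $s$ holders per item, CoverCert certifies:*

1. *level $\lfloor s/(4+4\ln2r)\rfloor$ with $N=O(\ln(1/\alpha))$;*
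2. *level $\lfloor(1-\varepsilon)s\ln2/\ln r\rfloor$ with $N=O(\varepsilon^{-1}\ln(1/\alpha))$, if $0<\varepsilon<1$ and $r\ge r_0(\varepsilon)$.*

### C. Tightness over All Grouping Rules

Probabilities in the following theorems are over the population, the seed, and the coins. The scheme may know the distribution of the population.

**Theorem 2.** *There are absolute constants $C,r_0$ such that the following holds for all integers $L\ge r\ge r_0$ and $\nu\ge\ln^2r$. There is a distribution on populations with $L$ items, at most $r$ items per client, and $\nu$ disjoint complete groups, on which, for every $\eta\in[1/r,1/2]$, every $\alpha$-sound scheme with $N\le\exp(r^{1/3})$ certifies level*
$$\frac{C\,\nu\ln(1/\eta)}{\ln r}$$
*with probability at most $\alpha+\eta$.*

Having $\nu$ disjoint complete groups gives every item $\nu$ holders. So for constant $\eta$, Corollary 1 matches this bound up to a constant factor.

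In the hard population, a good group consists of one *anchor* client and, in each of many blocks, either of two *helpers* that fit this anchor. Each block has a hub, a helper that may fit many anchors. A rule that often picks hubs is defeated by corrupting a few hubs. A rule that avoids them must use the reports of many other anchors, and its choices carry a statistical fingerprint of those reports. A few false reports then move the weight to groups that the certifier never trained.

Combining this population with a standard random set system gives the exact constants.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $r_0$ such that the following holds for all integers $L\ge r\ge r_0$ and $s\ge\ln^3r$. There is a distribution on populations with $L$ items, at most $r$ items per client, at least $s$ holders per item, and at least $cs$ disjoint complete groups, on which every $\alpha$-sound scheme with $N\le\exp(r^c)$ certifies level*
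$$(1+\varepsilon)\,\frac{s\ln2}{\ln r}$$
*with probability at most $\alpha+\varepsilon$. If the groups of positive weight are always disjoint, then $\ln2$ can be replaced by $1/2$.*

Abandoning the vote gains at most a factor $O(\ln N)$ over Theorem 2. Call a procedure a *black-box defense* if, given the reports and the seed, it adaptively trains groups and predicts one of the votes it has seen. Soundness is defined as before, with this prediction in place of the ensemble's.

**Theorem 4.** *In the setting of Theorem 2, suppose a black-box defense and its $\alpha$-sound certifier each train at most $N\le\exp(r^{1/3})$ groups. Then level $C\nu\ln(N/\eta)/\ln r$ is certified with probability at most $\alpha+\eta$.*

## V. Communication/Computation Cost Analysis

Each client sends one report of at most $r$ items. Under honest reports and for any $q\in[0,1]$, a client joins a sampled group with probability at most
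$$q+r\int_q^1(1-u)^{s-1}\,du .$$
Taking $(1-q)^s=1/r$ shows that it trains at most $N(1+\ln r)/s$ models in expectation.

Some limit on $N$ is necessary in Theorem 2. Let the rule weight a largest family of disjoint, reportedly complete groups uniformly, and let the certifier train all $2^n$ groups. After an attack of size $m$, the family has at least $\nu-m$ groups. At most $m$ contain an attacker, and the others are known to vote $y$. This certifies every $m<\nu/3$.

## VI. Comparison with FLCert

Let $L\to\infty$ with $s\ge\ln^2L$, and fix a small $\gamma>0$.

- For FLCert-P take $k=\lceil(1+\gamma)(n/s)\ln L\rceil$.
- For FLCert-D take a random hash with $\lfloor s/((1+\gamma)\ln L)\rfloor$ classes.

In both cases a union bound shows that a group is incomplete with probability at most $L^{-\gamma}$. The certificate of FLCert-P is $p_y-p_z>2-2\binom{n-m}{k}/\binom nk$, and that of FLCert-D is about half the vote gap [1]. With high probability, and enough samples for FLCert-P, they give the levels
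$$(1-O(\gamma))\frac{s\ln2}{\ln L}\qquad\text{and}\qquad(1-O(\gamma))\frac{s}{2\ln L}.$$

When $r=L$, these match the two bounds of Theorem 3. When $r$ is small, reading the reports is essential.

**Theorem 5.** *Let $\varepsilon\in(0,1)$, $L\ge L_0(\varepsilon)$ and $s\ge\ln^2L$. Give each of $sL$ clients one item, uniformly at random subject to every item having $s$ holders. For any grouping rule that ignores the reports, with probability at least $1-\varepsilon$ some attack of size $(1+\varepsilon)s\ln2/\ln L$ makes the ensemble predict $z$ under $f^\circ$.*

On these populations CoverCert with $r=1$ certifies $\lfloor s/7\rfloor$, which is larger by a factor $\Omega(\ln L)$.

## VII. Conclusion, Limitations, and Future Work

In the coverage model and the stated parameter ranges, data-aware voting improves FLCert's worst-case level from order $s/\ln L$ to order $s/\ln r$. It goes no further, even when much better groupings exist.

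The results are asymptotic, the constants in Theorem 2 are large, and we report no experiments. Coverage is an idealization of learning from heterogeneous data. Like the tightness theorem of [1], Theorems 2–4 limit certificates that hold for every base algorithm. Knowledge of a particular algorithm may allow more. We leave open the range $\nu<\ln^2r$, the best constant when $\nu=s$, and the optimum for disjoint groups when $r$ is much smaller than $L$.

## Appendix A. Proof of Theorem 1 and Corollary 1

Let $M$ be the malicious set, and let $S_i'$ be the report of $i\in M$. Use the same priorities before and after the attack. Let $E$ be the event that, for every $i\in M$ and every item in $S_i\cup S_i'$, some holder of that item outside $M$ has smaller priority than $i$.

On $E$, both runs select the first honest holder of every item. They therefore produce the same group, which avoids $M$ and casts the same vote.

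Define $q$ by $(1-q)^{s-m+1}=1/(2r)$. Some malicious priority is at most $q$ with probability at most $1-(1-q)^m$. There are at most $2rm$ relevant client–item pairs, and each item has at least $s-m$ honest holders. Hence
$$\Pr(\text{not }E)\le1-(1-q)^m+2rm\int_q^1(1-u)^{s-m}\,du=\Delta(m).$$
Every label probability thus changes by at most $\Delta(m)$, which proves Theorem 1.

Under $f^\circ$ all samples vote $y$, so $\underline p=\alpha^{1/(N-1)}\ge1-\ln(1/\alpha)/(N-1)$.

For part 1 we have $m\le s/4$, so $\Delta(m)\le\theta(1+\ln2r)\le1/3$. It suffices that $\underline p>5/6$.

For part 2, as $r\to\infty$ we have $\theta\le(1-\varepsilon+o(1))\ln2/\ln r$. Then $\Delta(m)\le1-2^{\varepsilon-1}+o(1)<1/2-\varepsilon/4$. It suffices that $\underline p\ge1-\varepsilon/4$. ∎

## Appendix B. Proof of Theorem 2

Throughout, $r$ is sufficiently large. Set
$$\ell=\Big\lfloor\frac{\log_2r}{10}\Big\rfloor,\quad v=8\ell^2,\quad h=\lfloor\sqrt r\rfloor,\quad\tau=\frac{h}{128\ell^2v},\quad\xi=\exp(-r^{0.4}).$$
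Note that $v\le\ln^2r\le\nu$.

### 1. The core population

Choose $\Pi\subseteq\{0,1\}^{2v+1}$ so that every assignment to at most $3\ell$ coordinates extends to a member of $\Pi$. Taking $2^{3\ell+1}(2v+1)$ random strings works: there are at most $3^{2v+1}$ such assignments, and each is missed with probability at most $e^{-2(2v+1)}$.

The items are the pairs $(b,\pi)\in[h]\times\Pi$. There are at most $2r^{0.8}(2v+1)\le r$ of them. The clients are $v$ *anchors*, indexed by $[v]$, and $2v+1$ *helpers* for each *block* $b\in[h]$. Helper $x$ of block $b$ holds the items $(b,\pi)$ with $\pi_x=1$.

The anchors' items depend on a random *state* $\sigma$. Independently for each block $b$:

- List its helpers in uniformly random order as $u_b,\ x_{b,1},x'_{b,1},\dots,x_{b,v},x'_{b,v}$. Call $u_b$ the *hub*.
- Independently of this list, draw $t$ uniformly from $[\ell]$ and then a uniform $t$-subset $K_b\subseteq[v]$. Call $t$ the *order* of the block.

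The *pair* of anchor $j$ in block $b$ is
$$P_{b,j}=\begin{cases}\{x_{b,j},u_b\}&\text{if }j\in K_b,\\ \{x_{b,j},x'_{b,j}\}&\text{otherwise.}\end{cases}$$
Anchor $j$ holds $(b,\pi)$ unless $\pi$ equals 1 on both helpers of $P_{b,j}$. The item sets depend on $\sigma$ only through the pairs.

A group has a *match* in block $b$ if it contains some anchor $j$ and a helper from $P_{b,j}$.

**Lemma 1.** *The core has $v$ disjoint complete groups. A complete group with at most $\ell$ anchors has, in every block, either a match or more than $\ell$ helpers.*

*Proof.* A match covers all items of its block. So the groups $\{j\}\cup\{x_{b,j}:b\in[h]\}$ are complete, and they are disjoint.

Suppose a group has at most $\ell$ anchors, at most $\ell$ helpers in block $b$, and no match there. Prescribe 0 on those helpers and 1 on the pairs of its anchors. These are at most $3\ell$ consistent conditions, so some $\pi\in\Pi$ satisfies them. No member holds $(b,\pi)$. ∎

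### 2. Tracing a group

For a set $G$ of core clients with anchor set $A$, define
$$Z_b=\mathbf 1[u_b\in G\text{ and }K_b\cap A\ne\emptyset],\qquad n_t=\sum_{b:\,|K_b|=t}Z_b .$$
For $i\in[v]\setminus A$ and $1\le t<\ell$, define the score
$$D_{i,t}=\sum_bZ_b\Big(\mathbf 1[|K_b|=t,\ i\notin K_b]-\frac{v-t}{t+1}\,\mathbf 1[|K_b|=t+1,\ i\in K_b]\Big).$$
The *traced set* $T(G)$ consists of the anchors $i\notin A$ with $D_{i,t}>\tau$ for some $t$. It is always computed from $\sigma$.

A *probe* consists of three clients:

- a uniform anchor, drawn independently of $\sigma$;
- a uniform helper from the blocks of order 1;
- the hub of a uniform block of order $\ell$.

A choice is omitted if no block has the required order. For $0<\delta\le1/4$, draw $w=\lceil1024\,\ell\ln(1/\delta)\rceil$ probes, independently given $\sigma$. Let $J$ be the set of probed anchors. It is independent of $\sigma$. We say that $G$ is *caught* if it contains a probed client or $T(G)\cap J\ne\emptyset$.

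**Lemma 2.** *Let $G$ be a random set of core clients whose conditional law, given $\sigma$ and the probes, depends only on the pairs. Then $G$ is complete and not caught with probability at most $\delta+\xi$.*

*Proof.* We first show that both of the following hold, except with probability $\xi$.

(a) At least $h/(2\ell)$ blocks have order 1, and at most $2h/\ell$ have order $\ell$.

(b) If $G$ has a match in at least $h/(4\ell)$ blocks of order 1, then $n_1\ge h/(16\ell v)$.

By Chernoff bounds, (a) fails with probability $e^{-\Omega(h/\ell)}$.

For (b), condition on the pairs and on $G$. The blocks remain independent. A block has order 1 exactly when its $v$ pairs are disjoint. In such a block, each choice of an anchor $j$ and a helper $u\in P_{b,j}$ corresponds to exactly $2^{v-1}$ lists with $K_b=\{j\}$ and $u_b=u$. These $2v$ choices are therefore equally likely.

A match in a block of order 1 thus gives $Z_b=1$ with probability at least $1/(2v)$. Under the hypothesis of (b), $n_1$ is a sum of independent indicators with mean at least $h/(8\ell v)$. So (b) fails with probability at most $e^{-h/(64\ell v)}$. The two failure probabilities total at most $\xi$.

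Now fix $\sigma$ and a complete $G$ satisfying (a) and (b). We claim that each probe catches $G$ with probability at least $1/(1024\ell)$.

**Case 1:** $|A|>\ell$ or $|T(G)|>\ell$. The probed anchor catches $G$ with probability at least $\ell/v=1/(8\ell)$.

**Case 2:** $G$ has more than $\ell$ helpers in at least half of the blocks of order 1. The probed helper lies in $G$ with probability at least $\ell/(2(2v+1))\ge1/(34\ell)$.

**Case 3:** Neither of the above holds. By Lemma 1, (a) and (b), we have $n_1\ge h/(16\ell v)$.

Fix $t<\ell$ and sum the inequalities $D_{i,t}\le\tau$ over all $i\notin A\cup T(G)$. A block of order $t$ with $Z_b=1$ contributes 1 for at least $v-t-2\ell$ of these anchors. A block of order $t+1$ with $Z_b=1$ contributes $-(v-t)/(t+1)$ for at most $t$ of them, because $K_b$ meets $A$. Therefore
$$(v-t-2\ell)\,n_t-\frac{t(v-t)}{t+1}\,n_{t+1}\le v\tau .$$
Dividing by $t(v-t)$ and using $v-t\ge v/2=4\ell^2$ gives
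$$\frac{n_{t+1}}{t+1}\ge\Big(1-\frac1{2\ell}\Big)\frac{n_t}{t}-2\tau .$$
Iterating from $t=1$,
$$\frac{n_\ell}{\ell}\ge\frac{n_1}2-2\ell\tau\ge\frac{h}{64\ell v}.$$
So $G$ contains the hubs of at least $h/(64v)$ blocks of order $\ell$. By (a), the probed hub lies in $G$ with probability at least $\ell/(128v)=1/(1024\ell)$.

This proves the claim. All $w$ probes miss $G$ with probability at most $\delta$. ∎

The state $\sigma$ will describe the reports *after* the attack. We obtain the state $\sigma^0$ *before* the attack as follows. Keep the helper lists. Independently for each block, draw $K_b^0$ from the law of $K_b$ conditioned on $K_b^0\setminus J=K_b\setminus J$. Then $\sigma^0$ has the same law as $\sigma$, and only anchors in $J$ have different item sets in the two states.

**Lemma 3.** *Let $N\le\exp(r^{1/3})$ sets of core clients be computed from $\sigma^0$ and independent randomness. With probability at least $1-\xi$, each such set $G$ has $T(G)\cap J=\emptyset$.*

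*Proof.* Condition on $J$, $\sigma^0$ and the randomness, which fixes the sets. Fix one set $G$, an anchor $i\in J\setminus A$, and $t<\ell$. Condition also on $K_b\setminus\{i\}$ for all $b$. This fixes every $Z_b$, since $i\notin A$ and the hubs are part of $\sigma^0$.

The state $\sigma^0$ was generated from the lists and the sets $K_b\setminus J$ alone. Hence the events $i\in K_b$ are still independent across blocks, and have their original probabilities given $K_b\setminus\{i\}$.

If $|K_b\setminus\{i\}|\ne t$, block $b$ contributes zero to $D_{i,t}$. Otherwise
$$\frac{\Pr(i\in K_b)}{\Pr(i\notin K_b)}=\frac{\binom vt}{\binom v{t+1}}=\frac{t+1}{v-t},$$
so its contribution has mean zero. Each contribution lies in an interval of length at most $v$. Hoeffding's inequality gives
$$\Pr(D_{i,t}>\tau)\le\exp\Big(-\frac{2\tau^2}{hv^2}\Big)=\exp\big(-\Omega(h/\ell^{12})\big).$$
A union bound over at most $Nv\ell$ choices finishes the proof. ∎

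### 3. The attack

Let $\mathcal P(\sigma)$ contain $Q=\lceil\nu/v\rceil$ copies of every core client. Pad the number of items to $L$, giving each new item $\nu$ new clients who hold only that item. By Lemma 1, $\mathcal P(\sigma)$ has $\nu$ disjoint complete groups. A client's data is its item set. The *shadow* $\tilde G$ of a group $G$ is the set of core clients that have a copy in $G$.

The hard population is $\mathcal P(\sigma^0)$. Its law does not depend on $\delta$.

Define a base algorithm $f^*$ that votes $z$ whenever $T(\tilde G)\cap J\ne\emptyset$, and otherwise agrees with $f^\circ$. For fixed $\sigma$ and $J$, this extra condition depends only on the members' IDs. So $f^*$ is a legitimate base algorithm. Both it and the population are independent of the seed and the certifier's coins.

Apply Lemma 3 to the shadows of the groups that the certifier trains under $f^\circ$. With probability at least $1-\xi$, its runs under $f^\circ$ and $f^*$ are identical. Soundness under $f^*$ now gives, for every $m$,
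$$\Pr(\text{level }m\text{ is certified})\le\alpha+\xi+\Pr(\text{no attack of size }m\text{ yields }z\text{ under }f^*).\tag{1}$$

In the *probe attack*, all copies of the probed clients become malicious. They report their item sets in $\mathcal P(\sigma)$ and sabotage training. Since $Q\le2\nu/v$, the size of this attack is at most
$$3wQ=O\Big(\frac{\nu\ln(1/\delta)}{\ln r}\Big).\tag{2}$$

The server receives exactly the reports of $\mathcal P(\sigma)$. A group without attackers has the same item sets in both states. Consequently:

$(\ast)$ After the probe attack, a group votes $y$ under $f^*$ only if it is complete in $\mathcal P(\sigma)$ and its shadow is not caught.

Draw $G$ from the rule's distribution on these reports. Its shadow satisfies the hypothesis of Lemma 2, and a complete group has a complete shadow. So the expected weight of $y$ is at most $\delta+\xi$. By Markov's inequality, this weight is at least $1/2$ with probability at most $2\delta+2\xi$. Otherwise the ensemble predicts $z$.

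Take $\delta=\eta/4$. Then (1) is at most $\alpha+\eta/2+3\xi\le\alpha+\eta$, and (2) gives the stated level. ∎

## Appendix C. Proof of Theorem 3

Fix a small $\gamma=\gamma(\varepsilon)\in(0,1/2)$. Asymptotic notation refers to $r\to\infty$.

**The pool.** Put $L_1=\lfloor r^{1-\gamma}\rfloor$, $\lambda=\ln L_1$, $a=\lceil\lambda^2\rceil$ and $k=\lfloor(1-\gamma)\lambda a\rfloor$. Take $a^2$ pool clients and $L_1$ pool items, and give each item an independent uniform set of $a$ holders.

A fixed set of $k$ clients misses a given item with probability at least
$$\Big(1-\frac k{a^2-a}\Big)^a=L_1^{-(1-\gamma)-o(1)}.$$
So it covers all items with probability at most $\exp(-L_1^{\gamma-o(1)})$. There are at most $2^{a^2}$ such sets. We may therefore fix a pool in which every cover has more than $k$ clients. Copy each pool client $Q'=\lceil s/a\rceil=(1+o(1))s/a$ times.

**The population.** Take the copied core of Appendix B, without padding, with $\lfloor r^\gamma\rfloor$ in place of $r$ and $\nu=\lceil cs\rceil$. The constant $c\le\gamma/4$ is chosen below. For large $r$, the conditions on $\nu$ and $N$ in Appendix B hold.

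The items are the pairs (core item, pool item), of which there are at most $r$. A core client holds a pair if it holds the first entry, and a pool client if it holds the second. Pad to $L$ items, giving each new item $s$ new clients who hold only that item.

Every item has at least $s$ holders, and there are $\nu$ disjoint complete groups. Every complete group has one of two types:

- *core type*: its shadow is complete in the core;
- *pool type*: its pool members cover the pool items.

Indeed, a missed core item and a missed pool item would form a missed pair. Only the anchors' item sets depend on the state, so (1) and $(\ast)$ still hold.

**Core type.** Run the probe attack with $\delta=\gamma^2/16$. By (2), its size is at most $\gamma s/\ln r$ if $c$ is small enough in terms of $\gamma$. By Lemma 2 and Markov's inequality, the uncaught groups of core type have weight at most $\gamma/4$, except with probability $\gamma/4+o(1)$.

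**Pool type.** We add saboteurs who report truthfully, so the weights do not change. Draw $d=\lceil(1+\gamma)(a^2/k)\ln2\rceil$ pool clients independently and uniformly. A group of pool type avoids all their copies with probability at most $(1-k/a^2)^d\le2^{-1-\gamma}$. Some choice therefore leaves weight at most $2^{-1-\gamma}<1/2-\gamma/4$ on unsabotaged groups of pool type. It uses
$$dQ'=(1+o(1))\frac{1+\gamma}{(1-\gamma)^2}\cdot\frac{s\ln2}{\ln r}$$
clients. The total weight of $y$ is then below $1/2$. For small $\gamma$, inequality (1) proves the first claim.

**Disjoint groups.** In this case the number $B$ of positive-weight groups of pool type satisfies
$$B\le\frac{Q'a^2}k=\frac{(1+o(1))\,s}{(1-\gamma)^2\ln r}.$$
Instead of the previous step, put one saboteur in each of the $\lceil(1/2+\gamma)B\rceil$ heaviest of these groups. The others have total weight at most $1/2-\gamma$. Again the weight of $y$ falls below $1/2$, and (1) proves the second claim. ∎

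## Appendix D. Proof of Theorem 4

Use Appendix B with $\delta=\eta/(2N)$. Inequality (1) does not depend on how votes are aggregated.

Simulate the defense on the reports of $\mathcal P(\sigma)$, answering $z$ to every training request. The requested groups depend only on the pairs and the seed. By Lemma 2 and a union bound, all their shadows are incomplete or caught, except with probability $N(\delta+\xi)$.

In that event, $(\ast)$ shows that all these groups really vote $z$ under $f^*$ after the probe attack. By induction on the requests, the real run equals the simulation, so the defense predicts $z$. Thus (1) is at most $\alpha+\eta/2+(N+1)\xi\le\alpha+\eta$, and (2) gives the stated level. ∎

## Appendix E. Proof of Theorem 5

Fix a small $\gamma=\gamma(\varepsilon)$, and put $n=sL$ and $k=\lfloor(1-\gamma)L\ln L\rfloor$. As $L\to\infty$, a fixed group of size $k$ misses a given item with probability
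$$\rho=\frac{\binom{n-k}s}{\binom ns}\ge\Big(1-\frac k{n-s}\Big)^s=L^{-(1-\gamma)-o(1)}.$$
It misses two given items with probability $\binom{n-k}{2s}/\binom n{2s}\le\rho^2$. By Chebyshev's inequality it is complete with probability at most $1/(L\rho)=o(1)$. The same bound holds for smaller groups.

The weights are independent of the assignment of items. So with probability $1-o(1)$, the complete groups of size at most $k$ have total weight at most $\gamma/4$.

As in Appendix C, some set of $\lceil(1+\gamma)(n/k)\ln2\rceil$ saboteurs leaves weight less than $1/2-\gamma/4$ on unsabotaged larger groups. The ensemble then predicts $z$. For small $\gamma$ and large $L$, this attack has size at most $(1+\varepsilon)s\ln2/\ln L$. ∎
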